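# A short proof of the $O(\sqrt nL)$ bound for a wide neighborhood interior-point algorithm for semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the $O(\sqrt nL)$ iteration bound for the feasible wide neighborhood algorithm of Pirhaji, Mansouri and Zangiabadi for semidefinite optimization. After a full Nesterov–Todd step, the scaled primal and dual matrices dominate two commuting positive definite matrices. This one comparison yields both strict feasibility and membership in the neighborhood. As in the original theorem, the starting point must lie in the neighborhood. The proof covers all neighborhood parameters $\beta,\tau\in(0,\frac12]$ and improves the iteration bound by a factor of four.

**Keywords** Semidefinite optimization · Interior-point methods · Wide neighborhood · Eigenvalue monotonicity

**Mathematics Subject Classification** 90C51 · 90C22

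## 1 Introduction

Path-following interior-point methods (IPMs) for semidefinite optimization (SDO) keep their iterates in a neighborhood of the central path. The classical iteration bounds are $O(\sqrt nL)$ for narrow neighborhoods and $O(nL)$ for wide ones, where $n$ is the order of the matrices and $L$ is logarithmic in the required reduction of the duality gap.

Ai (2004) and Ai and Zhang (2005) obtained the bound $O(\sqrt nL)$ in a wide neighborhood for linear optimization and monotone linear complementarity problems, respectively. Li and Terlaky (2010) carried the Ai–Zhang approach over to SDO, and Feng et al. (2014) treated second-order cone programming. Building on these papers, Pirhaji et al. (2015) proposed an SDO algorithm that takes full Nesterov–Todd (NT) steps. Their Theorem 4.1 bounds its number of iterations by $O(\sqrt nL)$, where $L=\frac1\alpha\log\frac{\mathrm{Tr}(X^0S^0)}{\varepsilon}$, $\alpha=\frac14\sqrt{\beta\tau}$, and the neighborhood parameters satisfy $\beta,\tau\in(0,\frac13]$.

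The main obstacle in the matrix case is that the new primal and dual matrices need not commute. Pirhaji et al. (2015) symmetrize their product and estimate its second-order term using Kronecker products. They then return to the eigenvalues of the product through two inequalities of Li and Terlaky (2010) for positive parts of matrices. Positive definiteness is treated by a separate continuity argument. The symmetrized product is also the tool in recent wide neighborhood work such as Yamashita and Yang (2026).

In this paper we compare the new matrices with a commuting pair instead. If $Y+Z\succeq2\sigma I$ and $Q=\frac12(Y-Z)$, then
$$Y\succeq\sigma I+Q,\qquad Z\succeq\sigma I-Q .$$
When $\|Q\|_F<\sigma$, both lower bounds are positive definite, and their product is $\sigma^2I-Q^2$. This controls every eigenvalue of $YZ$ from below. For the NT step, the hypothesis on $Y+Z$ is the arithmetic–geometric mean inequality, and $\|Q\|_F^2$ is an explicit sum of scalars. We obtain the theorem for all $\beta,\tau\in(0,\frac12]$ and $0<\alpha\le\sqrt{\beta\tau}$. Beyond basic linear algebra, the only result we quote is Weyl's monotonicity theorem.

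Several ingredients are not new. The scalar estimate in Lemma 3.1 follows the splitting into positive and negative parts used by Ai and Zhang (2005) and Pirhaji et al. (2015). The use of the sum and difference of the scaled directions, which have equal norms, is standard for full-step methods (Jansen et al. 1996; Darvay 2003; Wang and Bai 2009). For Darvay's direction, $Y+Z$ is exactly a multiple of $I$, so the new matrices themselves commute. Our contribution is the observation that an inequality is enough, and that the wide neighborhood step satisfies it. We are not aware of an earlier use of this comparison in a wide neighborhood analysis.

Section 2 recalls the problem, the neighborhood and the NT scaling. Section 3 states the algorithm and computes its step. Section 4 proves the iteration bound, and Sect. 5 concludes.

We write $S^n$ for the real symmetric $n\times n$ matrices, with the trace inner product and the Frobenius norm $\|\cdot\|_F$. The relation $A\succeq B$ ($A\succ B$) means that $A-B$ is positive semidefinite (definite). Real eigenvalues are ordered as $\lambda_1(A)\le\dots\le\lambda_n(A)$. For a real number $x$, we put $x^+=\max\{x,0\}$ and $x^-=\min\{x,0\}$. For $A\in S^n$, the matrices $A^\pm$ are obtained by applying these functions to the eigenvalues.

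## 2 Interior-point methods for SDO problems

Given $C,A_1,\dots,A_m\in S^n$ and $b\in\mathbb R^m$, the primal and dual problems are
$$\min\{\mathrm{Tr}(CX):\ \mathrm{Tr}(A_iX)=b_i,\ i=1,\dots,m,\ X\succeq0\},$$
$$\max\Big\{b^Ty:\ \sum_{i=1}^my_iA_i+S=C,\ S\succeq0\Big\}.$$
Let $\mathcal F^0$ be the set of feasible triples $(X,y,S)$ with $X,S\succ0$. The duality gap of a feasible triple is $\mathrm{Tr}(XS)=n\mu$. For $\beta,\tau\in(0,1)$, the wide neighborhood is
$$\mathcal N(\tau,\beta)=\Big\{(X,y,S)\in\mathcal F^0:\ \big\|(\tau\mu I-X^{1/2}SX^{1/2})^+\big\|_F\le\beta\tau\mu\Big\}.$$
Since $X^{1/2}SX^{1/2}$ is similar to $XS$, its defining inequality says that
$$\text{the vector with entries }(\tau\mu-\lambda_i(XS))^+\text{ has Euclidean norm at most }\beta\tau\mu. \tag{1}$$

For $(X,y,S)\in\mathcal F^0$, the scaling of Nesterov and Todd (1998) is $P=W^{1/2}$, where
$$W=X^{-1/2}(X^{1/2}SX^{1/2})^{1/2}X^{-1/2}.$$
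Direct multiplication gives $WXW=S$. Hence
$$D:=PXP=P^{-1}SP^{-1}\succ0,\qquad D^2=PXSP^{-1}. \tag{2}$$
A hat denotes this scaling: primal matrices are mapped by $M\mapsto PMP$ and dual matrices by $M\mapsto P^{-1}MP^{-1}$. It preserves positive definiteness and changes a primal–dual product only by a similarity.

The symmetrization of Zhang (1998) is $H_P(M)=\frac12\big(PMP^{-1}+(PMP^{-1})^T\big)$. By (2), $H_P(XS)=D^2$.

## 3 Search directions and algorithm

The algorithm of Pirhaji et al. (2015) uses the target
$$V=D^2+(\tau\mu I-D^2)^++\eta\,(\tau\mu I-D^2)^-,\qquad \eta=-\frac{\mathrm{Tr}(\tau\mu I-D^2)^+}{\mathrm{Tr}(\tau\mu I-D^2)^-}. \tag{3}$$
For $t\in[0,1]$, the search direction solves
$$\begin{aligned}
&\mathrm{Tr}(A_i\Delta X)=0,\quad i=1,\dots,m,\\
&\textstyle\sum_{i=1}^m\Delta y_iA_i+\Delta S=0,\\
&H_P(X\Delta S+\Delta XS)=tV-H_P(XS).
\end{aligned} \tag{4}$$
The full step leads to
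$$(X(t),y(t),S(t))=(X+\Delta X,\ y+\Delta y,\ S+\Delta S),$$
which satisfies the linear constraints of both problems. We put $\mu(t)=\mathrm{Tr}(X(t)S(t))/n$, and call $t$ *admissible* if this point lies in $\mathcal N(\tau,\beta)$.

**The wide neighborhood feasible algorithm**

- **Input:** $\varepsilon>0$, $\beta,\tau\in(0,\frac12]$, $\alpha\in(0,\sqrt{\beta\tau}\,]$ and $(X^0,y^0,S^0)\in\mathcal N(\tau,\beta)$. Set $k=0$.
- **Step 1:** If $\mathrm{Tr}(X^kS^k)\le\varepsilon$, stop.
- **Step 2:** Form (3) and (4) at $(X^k,y^k,S^k)$ and choose $t_k$ by either of the following rules.
  - (a) Take the infimum $\bar t$ of all $s\in(0,1]$ such that every $t\in[s,1]$ is admissible.
  - (b) Take any admissible $t_k\le1-\alpha/\sqrt n$.
- **Step 3:** Set $(X^{k+1},y^{k+1},S^{k+1})=(X(t_k),y(t_k),S(t_k))$, increase $k$ by one and return to Step 1.

**Remark 1** Rule (a) is the exact rule of Pirhaji et al. (2015), and rule (b) includes the approximate rule in their Remark 1. They store the iterates in scaled form. This does not affect the analysis, because scaling preserves feasibility for the scaled data and the eigenvalues of $XS$.

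### 3.1 Technical results

Throughout this subsection, $\beta,\tau\in(0,\frac12]$ and $(X,y,S)\in\mathcal N(\tau,\beta)$. Put $\lambda_i=\lambda_i(XS)$, and choose an orthonormal basis in which $D=\mathrm{Diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_n})$. By (3), $V$ is diagonal in the same basis, say $V=\mathrm{Diag}(v_1,\dots,v_n)$.

**Lemma 3.1** *The target is well defined, and*
$$v_i\ge\tau\mu,\qquad \sum_i(v_i-\lambda_i)=0,\qquad \sum_i\frac{(v_i-\lambda_i)^2}{\lambda_i}\le2\beta\tau\mu .$$

*Proof* Let $a_i=(\tau\mu-\lambda_i)^+$ and $e_i=(\lambda_i-\tau\mu)^+$. Summing $e_i-a_i=\lambda_i-\tau\mu$ gives
$$\|e\|_1=\|a\|_1+(1-\tau)n\mu\ge\tfrac12n\mu .$$
Thus $\eta=\|a\|_1/\|e\|_1\in[0,1)$. The first two claims now follow from
$$v_i=\lambda_i+a_i-\eta e_i=\tau\mu+(1-\eta)e_i .$$

By (1), $\|a\|_2\le\beta\tau\mu$, so $\lambda_i\ge\tau\mu-a_i\ge\frac12\tau\mu$. Using also $a_ie_i=0$, $e_i\le\lambda_i$ and $\|a\|_1^2\le n\|a\|_2^2$, we get
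$$\sum_i\frac{(v_i-\lambda_i)^2}{\lambda_i}
=\sum_i\frac{a_i^2+\eta^2e_i^2}{\lambda_i}
\le\frac{2\|a\|_2^2}{\tau\mu}+\frac{\|a\|_1^2}{\|e\|_1}
\le\frac{4\|a\|_2^2}{\tau\mu}\le4\beta^2\tau\mu\le2\beta\tau\mu. \qquad\square$$

**Lemma 3.2** *System (4) is solvable and determines $\Delta X$ and $\Delta S$ uniquely, as affine functions of $t$. Moreover, $\mu(t)=t\mu$ and*
$$\hat X(t)+\hat S(t)=tVD^{-1}+D,\qquad \|\hat X(t)-\hat S(t)\|_F=\|tVD^{-1}-D\|_F. \tag{5}$$

*Proof* Let $\mathcal L$ be the span of the matrices $P^{-1}A_iP^{-1}$. The first two lines of (4) say that $\Delta\hat X\in\mathcal L^\perp$ and $\Delta\hat S\in\mathcal L$. With $R=\Delta\hat X+\Delta\hat S$, the third line reads
$$\tfrac12(DR+RD)=tV-D^2 .$$
The $(i,j)$ entry on the left is $\frac12(\sqrt{\lambda_i}+\sqrt{\lambda_j})R_{ij}$, and the right side is diagonal. So the unique solution is $R=tVD^{-1}-D$, and $\Delta\hat X,\Delta\hat S$ are its orthogonal projections onto $\mathcal L^\perp$ and $\mathcal L$.

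Now $\hat X(t)=D+\Delta\hat X$ and $\hat S(t)=D+\Delta\hat S$. Their sum is $2D+R$, and by orthogonality their difference has norm $\|R\|_F$. Orthogonality and Lemma 3.1 also give
$$n\mu(t)=\mathrm{Tr}(D^2)+\mathrm{Tr}(DR)=t\,\mathrm{Tr}(V)=tn\mu. \qquad\square$$

## 4 Convergence analysis

We use Weyl's monotonicity theorem (Bhatia 1997, Sect. III.2): *if $A,B\in S^n$ and $A\succeq B$, then $\lambda_i(A)\ge\lambda_i(B)$ for all $i$.*

**Lemma 4.1** *Let $Y,Z\in S^n$ and $Q=\frac12(Y-Z)$. Suppose that $Y+Z\succeq2\sigma I$ and $\|Q\|_F<\sigma$. Then $Y,Z\succ0$ and*
$$\sum_i\big(\sigma^2-\lambda_i(YZ)\big)^+\le\|Q\|_F^2 .$$

*Proof* Since $Y$ and $Z$ equal $\frac12(Y+Z)\pm Q$, we have
$$Y\succeq Y_0:=\sigma I+Q\succ0,\qquad Z\succeq Z_0:=\sigma I-Q\succ0 .$$
For $A,B\succ0$, the product $AB$ is similar to both $A^{1/2}BA^{1/2}$ and $B^{1/2}AB^{1/2}$. By Weyl's theorem, $\lambda_i(AB)$ is therefore nondecreasing in each factor. Hence
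$$\lambda_i(YZ)\ge\lambda_i(YZ_0)\ge\lambda_i(Y_0Z_0)=\lambda_i(\sigma^2I-Q^2).$$
The numbers $\sigma^2-\lambda_i(\sigma^2I-Q^2)$ are the eigenvalues of $Q^2$. They are nonnegative and sum to $\|Q\|_F^2$. $\square$

**Lemma 4.2** *Let $\beta,\tau\in(0,\frac12]$ and $(X,y,S)\in\mathcal N(\tau,\beta)$. Then every $t$ with $1-\sqrt{\beta\tau/n}\le t\le1$ is admissible.*

*Proof* Note that $t\ge\frac12$. We apply Lemma 4.1 with $Y=\hat X(t)$, $Z=\hat S(t)$ and $\sigma=\sqrt{t\tau\mu}$, so that $\sigma^2=\tau\mu(t)$.

By (5) and Lemma 3.1, $Y+Z$ is diagonal with entries
$$\frac{tv_i}{\sqrt{\lambda_i}}+\sqrt{\lambda_i}\ge2\sqrt{tv_i}\ge2\sigma .$$
Next, write $tv_i-\lambda_i=t(v_i-\lambda_i)-(1-t)\lambda_i$. The cross terms in the following sum cancel because $\sum_i(v_i-\lambda_i)=0$. Thus (5) and Lemma 3.1 give
$$\begin{aligned}
4\|Q\|_F^2=\sum_i\frac{(tv_i-\lambda_i)^2}{\lambda_i}
&=t^2\sum_i\frac{(v_i-\lambda_i)^2}{\lambda_i}+(1-t)^2n\mu\\
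&\le(2t^2+1)\beta\tau\mu\le4t\beta\tau\mu=4\beta\sigma^2 .
\end{aligned}$$
In particular, $\|Q\|_F<\sigma$. Lemma 4.1 now shows that $X(t),S(t)\succ0$ and
$$\sum_i\big(\tau\mu(t)-\lambda_i(X(t)S(t))\big)^+\le\beta\tau\mu(t). \tag{6}$$
The Euclidean norm of a vector is at most its $1$-norm, so (1) holds at the new point. $\square$

**Theorem 4.1** *Let $\beta,\tau\in(0,\frac12]$, $0<\alpha\le\sqrt{\beta\tau}$, $(X^0,y^0,S^0)\in\mathcal N(\tau,\beta)$ and $0<\varepsilon<\mathrm{Tr}(X^0S^0)$. With either rule in Step 2, the algorithm is well defined. It stops at a feasible triple with duality gap at most $\varepsilon$ after at most $\lceil\sqrt nL\rceil$ iterations, where*
$$L=\frac1\alpha\log\frac{\mathrm{Tr}(X^0S^0)}{\varepsilon}.$$

*Proof* Suppose that the current iterate lies in $\mathcal N(\tau,\beta)$. By Lemma 4.2, every $t\in[1-\alpha/\sqrt n,1]$ is admissible. So rule (b) can be satisfied, and rule (a) gives $\bar t\le1-\alpha/\sqrt n$.

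For rule (a) we must also check the endpoint. Letting $t\downarrow\bar t$ shows that the point at $\bar t$ is feasible and satisfies (1). If $\bar t=0$, its gap is zero and the algorithm stops. If $\bar t>0$, then (1) gives $\lambda_1(X(\bar t)S(\bar t))\ge(1-\beta)\tau\bar t\mu>0$. Both matrices are then nonsingular, so $\bar t$ is admissible.

Thus the iterates stay in $\mathcal N(\tau,\beta)$ until an optimal point or the required accuracy is reached. Since $\mu(t)=t\mu$,
$$\mathrm{Tr}(X^kS^k)\le\Big(1-\frac\alpha{\sqrt n}\Big)^k\mathrm{Tr}(X^0S^0)\le\exp\Big(-\frac{k\alpha}{\sqrt n}\Big)\mathrm{Tr}(X^0S^0).$$
The right side is at most $\varepsilon$ once $k\ge\sqrt nL$. $\square$

**Remark 2** Taking $\beta,\tau\le\frac13$ and $\alpha=\frac14\sqrt{\beta\tau}$ gives Theorem 4.1 of Pirhaji et al. (2015). The condition $\tau\le\beta$, which appears in their Lemmas 3.7 and 4.2, is not needed. Taking $\alpha=\sqrt{\beta\tau}$ divides $L$ by four.

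## 5 Concluding remarks

We have proved the $O(\sqrt nL)$ bound for the feasible wide neighborhood algorithm, for all $\beta,\tau\in(0,\frac12]$, by comparing the new iterate with the commuting pair $\sigma I\pm Q$. The comparison replaces the estimate of the symmetrized second-order term, the inequalities for positive parts of matrices, and the separate proof that the step is strictly feasible. What remains is a calculation with scalars. The conclusion is also stronger than required: on the interval of Lemma 4.2, inequality (6) gives the neighborhood condition with the trace norm in place of the Frobenius norm.
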